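\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Alog}{\ensuremath{\mathcal{A}log}}
\newcommand{\Slog}{\ensuremath{\mathcal{S}log}}
\newcommand{\Splus}{\ensuremath{\mathcal{S}log^+}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\hd}{\mathit{head}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\OR}{\ \mathit{or}\ }

\title{Minimal Supports and Conditional Satisfaction in Programs with Disjunction and Infinite Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The language \Splus{} of Gelfond and Zhang forms a reduct by replacing each set atom with one of its minimal supports. For finite programs without disjunction this yields the semantics based on conditional satisfaction, and they conjectured that the same holds with disjunction. We refute the conjecture and extend their theorem. Assume that every support of a set atom includes a minimal one, as is the case for finite domains and for the usual aggregates over a predicate. Then the two semantics coincide on all programs without disjunction, finite or infinite, and on disjunctive programs whose dependency graphs omit certain configurations. The assumption on set atoms is necessary. For finite programs our graph condition is weaker than head-cycle-freeness, and it is the best possible in terms of the marked dependency graph that we use. We also characterize the set atoms for which the semantics always coincide, give a tight bound on the number of supports a reduct must keep, and show that for each fixed set atom with a finite domain \Splus{} answer set checking is either coNP-complete or $\Sigma^p_2$-complete.
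\end{abstract}

\section{Introduction}

This paper takes up the study of \Splus, an extension of Answer Set Prolog (ASP) by sets and aggregates which Gelfond and Zhang \cite{GZ16} derived from a weak form of the Vicious Circle Principle. In \Splus{} a set atom justifies a belief through a \emph{minimal support}, a minimal collection of beliefs that guarantees the truth of the atom. The main result of \cite{GZ16}, Theorem~2, says that \Splus{} and the language \Slog{} of Son and Pontelli \cite{SP07} assign the same answer sets to the programs they have in common. These programs are finite and have no disjunction.

The notion behind \Slog, \emph{conditional satisfaction}, makes sense without either restriction. Shen, You and Yuan \cite{SYY09} and Liu et al.\ \cite{Liu11} extended the resulting semantics to disjunctive programs, and it was conjectured in \cite[Section~5]{GZ16} that their extension again matches \Splus. The following programs show what is involved.

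\begin{example}\label{ex:intro}
Let the parameter of $p$ range over $\{1,2\}$. Program $P_1$ is
\begin{verbatim}
p(1) or p(2).
c :- card{X : p(X)} >= 1.
p(1) :- c.      p(2) :- c.
\end{verbatim}
Program $P_2$ is $P_1$ together with the rule
\begin{verbatim}
c :- card{X : p(X)} > 0.
\end{verbatim}
Program $P_3$ is
\begin{verbatim}
a or b.         d :- a.         d :- b.
p(1) :- d.      p(2) :- d.
c :- card{X : p(X)} >= 1.
a :- c.         b :- c.
\end{verbatim}
The only set satisfying $P_1$ is $A=\{p(1),p(2),c\}$, and it is an answer set according to \cite{SYY09}. The set atom has two minimal supports in $A$, namely $\{p(1)\}$ and $\{p(2)\}$. Whichever of them is put in its place, the other satisfies the reduct. So $P_1$ has no \Splus{} answer set. The extra rule of $P_2$ only restates a rule of $P_1$, but now both supports can be used, and $A$ is an \Splus{} answer set. In $P_3$, as in $P_1$, the disjunction and the aggregate lie on common cycles. Here, however, either support suffices, and the set of all atoms is an answer set under both semantics.
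\end{example}

\noindent
Since $P_1$ is an ordinary \Splus{} program, the conjecture fails however \Splus{} is extended to a larger syntax. Yet $P_3$ suggests that the theorem of \cite{GZ16} holds well beyond its original scope. To find out how far it extends, we
\begin{itemize}
\item Prove that the two semantics coincide on a class of programs with disjunction, infinite sets and infinite rules, defined by a condition on set atoms and a condition on the dependency graph (Theorem~\ref{th:main}).
\item Show that the first condition is necessary, that the second is optimal for finite programs, and determine the set atoms for which no condition on the graph is needed (Theorem~\ref{th:opt}).
\item Find, under the first condition, how many minimal supports a reduct must keep for the semantics to coincide (Theorem~\ref{th:number}).
\item Show that every set atom with a finite domain which separates the semantics also raises the complexity of \Splus{} answer set checking from coNP to $\Sigma^p_2$ (Theorem~\ref{th:complexity}).
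\end{itemize}
Complete proofs are given in the appendix.

\section{Syntax and Two Semantics}

\subsection{Syntax}

We use the ground programs of \cite{GZ16} over a possibly sorted signature. A \emph{set name} is an expression $\{\bar X: cond\}$, where $cond$ is a finite collection of literals. Its value in a set $B$ of ground literals is $\{\bar t : cond(\bar t)\subseteq B\}$. A \emph{set atom} has one of the forms
\[
f(S_1)\odot k,\qquad f_1(S_1)\odot f_2(S_2),\qquad S_1\otimes S_2 .
\]
Here $S_1,S_2$ are set names, $f,f_1,f_2$ are partial functions from sets to integers, $k$ is a number, $\odot$ is an arithmetic comparison, and $\otimes$ is $\subset$, $\subseteq$ or $=$. A set atom is \emph{true} if its functions are defined on the values of its set names and the comparison holds. The \emph{domain} $\dom(C)$ of a set atom $C$ consists of the ground instances of the literals in its set names. We call $C$ \emph{separated} if no such instance comes from two of its set names.

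A \emph{rule} $r$ has a head $\hd(r)$, which is a disjunction of literals, and a body. The body consists of a set $\pos(r)$ of literals, of literals preceded by $not$, and of set atoms. Heads, bodies and programs may be infinite. A program is \emph{finite} if it consists of finitely many finite rules and all its set atoms have finite domains.\footnote{We omit the set introduction rules of \cite{GZ16}. Definition~3 of that paper replaces them, relative to a candidate answer set, by constraints and rules $p(\bar t)\leftarrow body$. If this is done before either semantics is applied, Theorem~\ref{th:main} covers them too, with such a rule counted in the dependency graph as the collection of all rules $p(\bar t)\leftarrow body$.}

\subsection{Semantics}

Throughout, $A$ is a consistent set of ground literals. It \emph{satisfies} a program if it meets the head of every rule whose body is true in $A$. For a program without set atoms, an \emph{$A$-model} is a subset of $A$ satisfying the Gelfond--Lifschitz reduct with respect to $A$ \cite{GL91}. Thus $A$ is an answer set of such a program iff $A$ is its unique $A$-model.

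\begin{definition}[Supports and Bases]
Let $C$ be a set atom with set names $S_1,\dots,S_n$. A vector $(W_1,\dots,W_n)$ of subsets of $A$ \emph{secures} $C$ in $A$ if $C$ is true whenever each $S_i$ is evaluated in a set $V_i$ with $W_i\subseteq V_i\subseteq A$. A \emph{minimal support} is a securing vector that is minimal under coordinatewise inclusion. The union of its coordinates is a \emph{base} of $C$ in $A$. A set $W\subseteq A$ is a \emph{support} of $C$ in $A$ if $(W,\dots,W)$ secures $C$.
\end{definition}

Minimal supports are those of \cite[Definition~4]{GZ16}. Every base is a support and lies in $\dom(C)$. Supports are closed under supersets within $A$, and $A$ is a support iff $C$ is true in $A$. Literals outside $\dom(C)$ play no role. If $C$ is separated, then $W$ is a support iff $C$ is true in every set between $W$ and $A$, which is conditional satisfaction in the sense of \cite{SP07,SPT07}.

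\begin{definition}[\Splus{} Answer Set \cite{GZ16}]
A \emph{set reduct} of $\Pi$ with respect to $A$ is obtained by deleting the rules with a set atom that is not true in $A$, and substituting for each remaining occurrence of a set atom one of its bases in $A$. The set $A$ is an \emph{\Splus{} answer set} of $\Pi$ if it is an answer set of some such reduct.
\end{definition}

As in \cite[Example~11]{GZ16}, bases for different occurrences are chosen independently.

\begin{definition}[Conditional Answer Set]\label{def:cond}
A set $B\subseteq A$ is \emph{closed} (for $\Pi$ and $A$) if it meets the head of every rule $r$ of $\Pi$ such that the body of $r$ is true in $A$, $\pos(r)\subseteq B$, and $B$ is a support in $A$ of every set atom of $r$. The set $A$ is a \emph{conditional answer set} of $\Pi$ if $A$ satisfies $\Pi$ and no proper subset of $A$ is closed.
\end{definition}

This is the known semantics, in a form that also applies to infinite programs. For \Slog{} programs, the closed sets are the subsets of $A$ closed under the consequence operator of \cite[Definition~12]{SP07}. Hence conditional answer sets are \Slog{} answer sets.

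For finite programs with separated set atoms and ordinary atoms in the heads, they are the stable models of \cite{SYY09}. The reduct of \cite[Definition~5.1]{SYY09} replaces $C$ by a new atom $\theta_C$. It adds $\theta_C\leftarrow W$ whenever $W$ is the bottom of a maximal interval of solutions of $C$ containing $A\cap\dom(C)$. The set $A$ is stable if it is a minimal model of this reduct with the new atoms removed. Each such $W$ is a support, and each support includes such a $W$. So $B\subseteq A$ derives $\theta_C$ exactly when it is a support of $C$, and the two minimality conditions are the same.

\begin{proposition}\label{pr:incl}
If $A$ is an answer set of the union of one or more set reducts of $\Pi$ with respect to $A$, then $A$ is a conditional answer set of $\Pi$. In particular, every \Splus{} answer set is a conditional answer set.
\end{proposition}

We say that the semantics \emph{coincide} on $\Pi$ if, conversely, every conditional answer set of $\Pi$ is an \Splus{} answer set.

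\section{Coincidence of the Two Semantics}

\subsection{Conditions on Set Atoms}

With infinite sets the semantics can differ even without disjunction.

\begin{example}[No minimal support]\label{ex:inf}
Let $\mathit{inf}$ map infinite sets to $1$ and finite sets to $0$, and consider
\begin{verbatim}
p(0).      p(I+1) :- p(I).
q :- inf{X : p(X)} = 1.
\end{verbatim}
The set $A=\{q,p(0),p(1),\dots\}$ is a conditional answer set. The supports of the set atom are the infinite subsets of $A$, and none of them is minimal. So $A$ is not an \Splus{} answer set.\footnote{It is an \Alog{} answer set. Hence the inclusion of \Alog{} in \Splus{} stated in \cite[Theorem~1]{GZ16} also needs an assumption when sets are infinite.}
\end{example}

\begin{definition}[Tame and Determinate Atoms]
A set atom $C$ is \emph{tame} if, for every $A$, every support of $C$ in $A$ includes a base. It is \emph{determinate} if, for every $A$ in which $C$ is true, some base of $C$ in $A$ is included in every support.
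\end{definition}

Determinate atoms are tame. So are the atoms in common use.

\begin{proposition}\label{pr:atoms}
\begin{enumerate}
\item[(a)] Every set atom with a finite domain is tame.
\item[(b)] Consider separated set atoms with set names of the form $\{X:p(X)\}$ and possibly infinite domains. Those built from $card$, $sum$, $min$, $max$ or $\subset$ are tame. Here $card$ and $sum$ are undefined on infinite sets, and $min$ and $max$ are undefined if there is no least, respectively greatest, element. The atoms $S_1\subseteq S_2$, $S_1=S_2$, $card(S)=k$ and $card(S)\le k$ are determinate.
\item[(c)] A separated set atom with a finite domain is determinate iff, whenever it is true in $A$, $A\setminus\{u\}$ and $A\setminus\{v\}$, it is true in $A\setminus\{u,v\}$.
\end{enumerate}
\end{proposition}

Thus determinacy is independent of monotonicity. The monotone atom of $P_1$ is not determinate, whereas a parity condition is.

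\subsection{Conditions on Dependencies}

A \emph{marked graph} is a directed graph in which some edges are called \emph{critical} and some vertices are called \emph{marked}. Paths are finite and directed, and may consist of one vertex.

\begin{definition}[Dependency Graph and Layers]
The vertices of the \emph{dependency graph} of $\Pi$ are the literals occurring in $\Pi$ or in the domains of its set atoms. There is an edge $u\to v$ if, for some rule $r$ with $v\in\hd(r)$, the literal $u$ belongs to $\pos(r)$ or to the domain of a set atom of $r$. The edge is \emph{critical} if it arises from a set atom that is not determinate.

A \emph{layering} is a map $\lambda$ from the vertices to ordinals with $\lambda(u)\le\lambda(v)$ for each edge $u\to v$. A \emph{layer} is the subgraph induced on the vertices with a given value of $\lambda$. A literal is \emph{marked} if some head contains it together with another literal of its layer.
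\end{definition}

Every program has a layering with a single layer. For a finite program the strongly connected components, in topological order, form a layering. We write $G(\Pi)$ for the dependency graph marked according to this layering. The program is \emph{head-cycle-free} \cite{BD94} when $G(\Pi)$ has no marked vertex.

\begin{definition}[Fork]
A \emph{fork} in a marked graph is a pair of vertex-disjoint paths which start at marked vertices and whose last vertices have critical edges to a common vertex.
\end{definition}

A fork allows a disjunction to make a set atom true in two independent ways. In a finite layer this does harm only if each way is in turn justified by the conclusion drawn from the other. The next definition describes that situation.

\begin{definition}[Knot]
Let $B_1,B_2$ be disjoint sets of vertices of a marked graph, and let $c\notin B_1\cup B_2$ be a vertex. For $\{i,j\}=\{1,2\}$, an \emph{$i$-path} is a path which avoids $B_j$ and in which every edge leaving $B_i$ ends at a vertex that has a predecessor in $B_j$. The triple $(c,B_1,B_2)$ is a \emph{knot} if, for $i=1,2$,
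\begin{enumerate}
\item[(K1)] every vertex of $B_i$ is reachable from a marked vertex by a path inside $B_i$;
\item[(K2)] some vertex of $B_i$ has a critical edge to $c$;
\item[(K3)] every vertex of $B_i$ is reachable from $c$ by an $i$-path.
\end{enumerate}
\end{definition}

Every knot contains a fork, by (K1) and (K2). A graph with a knot has a cycle, by (K2) and (K3).

\begin{example}[Forks and knots]
In $G(P_1)$ the triple $(c,\{p(1)\},\{p(2)\})$ is a knot. In $G(P_3)$ every path from a marked vertex to $p(1)$ or $p(2)$ passes through $d$, so there is no fork. The graph of
\begin{verbatim}
p(1) or p(2).
c :- card{X : p(X)} >= 1.
p(1) :- c.      p(2) :- p(1).
\end{verbatim}
has a fork. It has no knot, because no path from $c$ to $p(2)$ avoids $p(1)$.
\end{example}

We can now state the main result.

\begin{theorem}[Coincidence]\label{th:main}
Let $\Pi$ be a program, possibly infinite and disjunctive, whose set atoms are tame. Suppose that $\Pi$ has a layering in which every layer either has no fork, or is finite and has no knot. Then a set is an \Splus{} answer set of $\Pi$ iff it is a conditional answer set of $\Pi$.
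\end{theorem}

A layer without marked vertices or without critical edges has no fork. This gives the following special cases.

\begin{corollary}\label{cor}
The semantics coincide on
\begin{enumerate}
\item[(a)] all programs without disjunction whose set atoms are tame;
\item[(b)] all programs whose set atoms are determinate;
\item[(c)] all finite programs $\Pi$ such that no strongly connected component of $G(\Pi)$ has both a marked vertex and a critical edge, and in particular all finite head-cycle-free programs.
\end{enumerate}
\end{corollary}

Theorem~2 of \cite{GZ16} is contained in the finite case of (a).

The next theorem gives converses. A marked graph is \emph{contained} in $G$ if, after an injective renaming of its vertices, its vertices, edges, critical edges and marked vertices are among those of $G$.

\begin{theorem}[Optimality]\label{th:opt}
Let $G$ be a finite marked graph and $C$ a set atom.
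\begin{enumerate}
\item[(a)] The semantics coincide on all finite programs $\Pi$ with $G(\Pi)$ contained in $G$ iff $G$ has no knot.
\item[(b)] They coincide on all programs without disjunction whose only set atom is $C$ iff $C$ is tame.
\item[(c)] They coincide on all programs whose only set atom is $C$ iff $C$ is determinate. If $\dom(C)$ is finite, the same is true with ``finite programs'' in place of ``programs''.
\end{enumerate}
\end{theorem}

The word ``finite'' cannot be dropped from Theorem~\ref{th:main}.

\begin{example}[An acyclic program]\label{ex:acyclic}
Let $I$ range over the natural numbers and $X$ over $\{1,2\}$ in
\begin{verbatim}
p(I,1) or p(I,2).
c(I) :- card{X : p(I,X)} >= 1.
p(I,1) :- c(I+1).      p(I,2) :- c(I+1).
\end{verbatim}
All set atoms have finite domains. The graph has no cycle, and hence no knot. The set $A$ of all atoms is a conditional answer set, since a closed set must contain every $c(i)$. A set reduct chooses one of $p(i,1)$, $p(i,2)$ for each $i$, and the $p$-atoms not chosen form an $A$-model. So $A$ is not an \Splus{} answer set.
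\end{example}

\section{Properties of \Splus{} with Unrestricted Disjunction}

Program $P_2$ suggests that the conjecture can be repaired by keeping several minimal supports. The number needed is bounded in terms of the heads alone, whatever the size of the sets.

\begin{theorem}[Number of Supports]\label{th:number}
Let $\Pi$ be a program with tame set atoms. Fix a layering and a nonzero cardinal $k$ such that, for every layer $L$,
\[
\prod_{r\in\Pi}\max\bigl(1,\,|\hd(r)\cap L|\bigr)\;\le\;k .
\]
Then $A$ is a conditional answer set of $\Pi$ iff it is an answer set of the union of $k$ set reducts of $\Pi$ with respect to $A$, not necessarily distinct.

The bound is tight: for all integers $h_1,\dots,h_m\ge2$ there is a finite program with one set atom, whose disjunctive heads have these sizes, for which fewer than $h_1\cdots h_m$ set reducts do not suffice.
\end{theorem}

Without disjunction we may take $k=1$, which gives Corollary~\ref{cor}(a) again. Adding more set reducts to the union keeps $A$ an answer set. Hence, for programs with tame set atoms, the conditional answer sets are exactly the sets $A$ that are answer sets of the union of \emph{all} set reducts with respect to $A$.

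Keeping a single support also has a computational cost. For a set atom $C$ with a finite domain, let $\mathcal L(C)$ be the class of finite programs whose set atoms are copies of $C$, obtained by injective renamings of predicate symbols. \emph{Answer set checking} is the problem of deciding, given $\Pi$ and $A$, whether $A$ is an answer set of $\Pi$.

\begin{theorem}[Complexity Dichotomy]\label{th:complexity}
Fix a set atom $C$ with a finite domain. Conditional answer set checking for $\mathcal L(C)$ is coNP-complete. Moreover:
\begin{enumerate}
\item[(a)] If $C$ is determinate, \Splus{} answer set checking for $\mathcal L(C)$ is coNP-complete.
\item[(b)] Otherwise it is $\Sigma^p_2$-complete, and deciding whether the semantics coincide on a given program of $\mathcal L(C)$ is $\Pi^p_3$-complete.
\end{enumerate}
\end{theorem}

Part (b) applies already to the atom of $P_1$, whose domain has two elements.

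\section{Related Work}

The closest earlier result is Theorem~2 of \cite{GZ16}. The approach to sets through the Vicious Circle Principle began in \cite{GZ14} and was developed further in \cite{GZ19,CFSS19}. Conditional satisfaction comes from \cite{SP07,SPT07}, is closely related to the ultimate approximation of aggregates \cite{PDB07}, and was extended to disjunctive programs in \cite{SYY09,Liu11}. These semantics are among those discussed in the literature surveyed in \cite{AFG23}. The idea of using all supports at once is not ours: it underlies the unfolding of \cite[Theorem~1]{SP07} and the reduct of \cite{SYY09}. What Theorem~\ref{th:number} adds is the tight bound on their number and the infinite case. We know of no earlier resolution of the conjecture of \cite{GZ16}.

Results of a similar kind exist for other semantics. Harrison and Lifschitz \cite{HL19} give a condition on the dependency graph under which two other semantics of aggregates agree. Alviano and Faber \cite{AF13} show that convexity of atoms is a complexity boundary for the semantics of \cite{FPL11}. Determinacy plays the analogous role for \Splus.

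Our proofs use several known ideas. The reduction to layers adapts splitting \cite{LT94}, and marked literals refine head-cycle-freeness \cite{BD94}. Dominators come from the theory of flow graphs \cite{LT79}. Selecting literals from disjunctive heads recalls the split programs of \cite{SI94}. The hardness proofs build on the saturation technique of \cite{EG95}.

\section{Conclusion}

A set reduct of \Splus{} must name one reason for the truth of each set atom, whereas conditional satisfaction allows the reason to depend on how the disjunctions are resolved. In this paper we:
\begin{itemize}
\item Refuted the conjecture that the two semantics coincide on disjunctive programs.
\item Extended the coincidence theorem of Gelfond and Zhang to programs with tame set atoms whose layers have no fork, or are finite and have no knot.
\item Characterized the set atoms, and the finite marked graphs, that guarantee coincidence.
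\item Measured the difference between the semantics by the number of supports needed (for tame atoms) and by the complexity of answer set checking (for a fixed atom with a finite domain).
\end{itemize}
For infinite layers our graph condition is only sufficient. Example~\ref{ex:acyclic} shows that an exact condition would have to exclude infinite configurations as well as knots. We have also not considered constraint atoms inside disjunctive heads, which are allowed in \cite{SYY09} but not in \Splus.

\appendix

\section{Proofs}

The axiom of choice is used without further mention.

\subsection{Proofs of Propositions \ref{pr:incl} and \ref{pr:atoms}}

\begin{proof}[of Proposition~\ref{pr:incl}]
A rule whose body is true in $A$ survives in every set reduct, with a body that is still true in $A$. So $A$ satisfies $\Pi$.

Let $B\subseteq A$ be closed. Consider a rule of a set reduct whose negative body is true in $A$ and whose positive body lies in $B$, and let $r$ be the rule of $\Pi$ it comes from. Then the body of $r$ is true in $A$ and $\pos(r)\subseteq B$. Also $B$ includes a base, and hence is a support, of each set atom of $r$. So $B$ meets $\hd(r)$. Thus $B$ is an $A$-model of the union, and $B=A$. \qed
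\end{proof}

\begin{proof}[of Proposition~\ref{pr:atoms}]
A securing vector of finite sets lies above a minimal one. Intersecting a support with $\dom(C)$ therefore gives (a).

(b) Take a securing vector for an atom built from the four functions. We shrink its coordinates to finite sets, one at a time. Let $W$ be the coordinate for $\{X:p(X)\}$. For $card$ and $sum$, the set $A$ has finitely many $p$-atoms, because the set atom is true in $A$. We keep those that lie in $W$. For $min$, let $m$ be the least $t$ with $p(t)\in W$, which exists because the vector is securing. We replace $W$ by $\{p(m)\}$. The vector is still securing, since for $p(m)\in V\subseteq A$ the minimum is the same in $V$ as in $V\cup W$. The case of $max$ is symmetric. So these atoms are tame.

Now let $S_1=S=\{X:p(X)\}$ and $S_2=\{X:q(X)\}$. Write $A_p$ and $A_q$ for the sets of $p$-atoms and $q$-atoms in $A$, and put $E=\{q(t):p(t)\in A\}$. When they are true in $A$, the atoms $S_1\subseteq S_2$, $S_1=S_2$, $card(S)=k$ and $card(S)\le k$ have the least securing vectors $(\emptyset,E)$, $(A_p,A_q)$, $(A_p)$ and $(\emptyset)$, respectively. So they are determinate. A vector secures $S_1\subset S_2$ iff its second coordinate includes $E\cup\{l\}$ for some $l\in A_q\setminus E$. The vectors $(\emptyset,E\cup\{l\})$ are then minimal, so this atom is tame.

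(c) Suppose that $C$ is determinate and true in $A$, $A\setminus\{u\}$ and $A\setminus\{v\}$. The last two sets are supports in $A$, so their intersection includes a base. Hence $C$ is true in $A\setminus\{u,v\}$.

Conversely, assume the condition, and let $C$ be true in $A\subseteq\dom(C)$. Let $R$ be the set of $u\in A$ such that $C$ is true in $A\setminus\{u\}$. By induction on $|Y|$, the atom $C$ is true in $A\setminus Y$ for all $Y\subseteq R$: if $u,v\in Y$ are distinct, apply the condition to $(A\setminus Y)\cup\{u,v\}$. So $A\setminus R$ is a support, and by (a) it includes a base. If a support omits $u\in A$, then $u\in R$. So every support includes $A\setminus R$. \qed
\end{proof}

\subsection{Systems of Clauses}

A \emph{system} on a set $K$ is a family of \emph{clauses} $r=(H_r,Q_r,X_r,\mathcal F_r)$. Here $H_r,Q_r,X_r\subseteq K$, $H_r\neq\emptyset$, and $\mathcal F_r$ is an upward closed family of subsets of $X_r$ that contains $X_r$. Put $b(r)=Q_r\cup X_r$. A set $B\subseteq K$ \emph{triggers} $r$ if $Q_r\subseteq B$ and $B\cap X_r\in\mathcal F_r$. It \emph{violates} $r$ if it triggers $r$ and is disjoint from $H_r$. We repeatedly use the following fact:
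\begin{equation}\label{eq:mono}
\text{if $B$ triggers $r$ and $B\cap b(r)\subseteq B'$, then $B'$ triggers $r$.}
\end{equation}
A set is \emph{closed} if it violates no clause. The system is \emph{stable} if $K$ is its only closed set.

To \emph{fix} $r$ by $W\in\mathcal F_r$ is to replace it by $(H_r,Q_r\cup W,\emptyset,\{\emptyset\})$. A \emph{fixing} of a system is the result of fixing all its clauses.

A system \emph{fits} a marked graph on $K$ if, for every clause $r$,
\begin{itemize}
\item $u\to v$ is an edge for all $u\in b(r)$ and $v\in H_r$, and is critical if $u\in X_r$;
\item all members of $H_r$ are marked if $|H_r|\ge2$.
\end{itemize}
Fixing a clause preserves this property.

Let $\Pi$ have tame set atoms and let $A$ satisfy $\Pi$. The system $\Gamma(\Pi,A)$ on $A$ has one clause for each rule $r$ whose body is true in $A$:
\begin{itemize}
\item $H_r=\hd(r)\cap A$;
\item $Q_r$ is the union of $\pos(r)$ and the least supports of the determinate set atoms of $r$;
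\item $X_r$ is the part of $A$ lying in the domains of the other set atoms of $r$;
\item $\mathcal F_r$ consists of the subsets of $X_r$ that are supports of all these other atoms.
\end{itemize}
Its closed sets are those of Definition~\ref{def:cond}. So $A$ is a conditional answer set iff $\Gamma(\Pi,A)$ is stable. In that case every $l\in A$ belongs to some $H_r$, since otherwise $A\setminus\{l\}$ would be closed.

\begin{lemma}\label{lem:reduct}
For every fixing $\Gamma'$ of $\Gamma(\Pi,A)$ there is a set reduct of $\Pi$ such that $A$ is an $A$-model of it and each of its $A$-models is closed in $\Gamma'$.
\end{lemma}

\begin{proof}
Suppose that the clause of $r$ is fixed by $W$. Replace each determinate atom of $r$ by its least support, which is a base. Replace each other set atom of $r$ by a base included in $W$, which exists by tameness. The positive body of the new rule lies in $Q_r\cup W$. So an $A$-model that triggers the fixed clause meets $H_r$. In all other surviving rules choose arbitrary bases, which again exist by tameness. Finally, $A$ is an $A$-model because it satisfies $\Pi$. \qed
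\end{proof}

Let $\Gamma$ be a system on $A$, and let $\lambda$ map $A$ to ordinals so that $\lambda(u)\le\lambda(v)$ whenever $u\in b(r)$ and $v\in H_r$. For a fibre $K$ of $\lambda$, the system $\Gamma_K$ on $K$ contains, for each $r$ with $H_r\subseteq K$, the \emph{restricted clause}
\[
\bigl(H_r,\ Q_r\cap K,\ X_r\cap K,\ \{W\subseteq X_r\cap K: W\cup(X_r\setminus K)\in\mathcal F_r\}\bigr).
\]
A set $B\subseteq K$ triggers this clause iff $B\cup(A\setminus K)$ triggers $r$.

\begin{lemma}\label{lem:layers}
(a) $\Gamma$ is stable iff every $\Gamma_K$ is stable.
(b) Given a fixing of each $\Gamma_K$, there is a fixing $\Gamma'$ of $\Gamma$ such that each $\Gamma'_K$ is the given one.
\end{lemma}

\begin{proof}
(a) If $B\subsetneq K$ is closed in $\Gamma_K$, then $B\cup(A\setminus K)$ is a proper closed set of $\Gamma$. Conversely, let $B\subsetneq A$ be closed in $\Gamma$, and let $K$ be the lowest fibre not included in $B$. If $H_r\subseteq K$, then $b(r)\setminus K\subseteq B$. So, by (\ref{eq:mono}), if $B\cap K$ triggers the restricted clause then $B$ triggers $r$, and $B\cap K$ meets $H_r$. Thus $B\cap K$ is a proper closed set of $\Gamma_K$.

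(b) If $H_r\subseteq K$ and the restricted clause is fixed by $W$, fix $r$ by $W\cup(X_r\setminus K)$. Fix every other clause $r$ by $X_r$. \qed
\end{proof}

\subsection{Graphs without Forks}

We use Menger's theorem for possibly infinite directed graphs \cite{AB09}: for any two sets of vertices there are a family of disjoint paths from the first to the second, and a set meeting all paths from the first to the second, which consists of one vertex from each path of the family.

\begin{lemma}\label{lem:dom}
Let $D$ be a set of vertices of a directed graph, and let $R$ be the set of vertices reachable from $D$. There is a map $t:R\to R$ such that
\begin{enumerate}
\item[(i)] $t(v)=v$ for $v\in D$;
\item[(ii)] if $u\in R$, $u\to v$ is an edge and $t(v)\ne v$, then $t(u)=t(v)$;
\item[(iii)] if $t(x)\ne t(y)$, there are disjoint paths from $D$ to $x$ and from $D$ to $y$.
\end{enumerate}
\end{lemma}

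\begin{proof}
Say that $z$ \emph{dominates} $v\in R$ if $z$ lies on every path from $D$ to $v$. This relation is reflexive and transitive. It is antisymmetric, because a dominator of $v$ other than $v$ is strictly nearer to $D$.

All dominators of $v$ lie on a fixed shortest path from $D$ to $v$. Let $t(v)$ be the first of them. Then $t(v)$ dominates every dominator $z$ of $v$, for a path to $z$ avoiding $t(v)$ could be continued along the shortest path to reach $v$ without meeting $t(v)$. Consequently, if $z$ dominates $v$, then $t(z)$ and $t(v)$ dominate each other, and so $t(z)=t(v)$.

Claim (i) is clear. In (ii), every path from $D$ to $u$ extends to a walk to $v$, and therefore contains $t(v)$. So $t(v)$ dominates both $u$ and $v$, which gives $t(u)=t(t(v))=t(v)$. In (iii), no vertex dominates both $x$ and $y$. So a set meeting all paths from $D$ to $\{x,y\}$ has at least two elements, and Menger's theorem gives the two paths. \qed
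\end{proof}

\begin{lemma}\label{lem:fork}
A stable system that fits a marked graph without forks has a stable fixing.
\end{lemma}

\begin{proof}
Let $K$ be the set of vertices, $D$ the set of marked vertices, and $R$ and $t$ as in Lemma~\ref{lem:dom}. Call $r$ \emph{definite} if $|H_r|=1$.

\smallskip\noindent\emph{The fixing.}
Let $T(Y)$ be the union of $Y$ and the sets $H_r$ for the definite clauses $r$ triggered by $Y$. Start from $Z_0=\emptyset$ and iterate $T$, taking unions at limit ordinals, until a fixpoint $I=Z_\gamma$ is reached. Then put $Z_{\gamma+1}=I\cup D$ and continue to iterate $T$. The final set includes $D$ and violates no definite clause. It is therefore closed, and equals $K$.

Fix each $r$ by $W_r=Z_\alpha\cap X_r$, where $\alpha$ is least such that this set belongs to $\mathcal F_r$. Then, for every $\beta$,
\begin{equation}\label{eq:early}
Z_\beta\cap X_r\in\mathcal F_r\quad\text{implies}\quad W_r\subseteq Z_\beta .
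\end{equation}
Let $B$ be closed in this fixing. We must show that $B=K$. By (\ref{eq:early}) and induction up to $\gamma$, we have $I\subseteq B$.

\smallskip\noindent\emph{Claim: every $v\in K\setminus I$ lies in $R$, and $t(v)\in B$ implies $v\in B$.}
We use induction on the stage at which $v$ appears. For $v\in D$ the claim follows from (i). Otherwise $v\in Z_{\beta+1}\setminus Z_\beta$ for some $\beta>\gamma$, and $Z_\beta$ triggers a clause $r$ with $H_r=\{v\}$. Since $I$ does not trigger $r$, fact (\ref{eq:mono}) gives a predecessor of $v$ in $Z_\beta\setminus I$. Hence $v\in R$.

Suppose that $t(v)\in B$. We may assume that $t(v)\neq v$. Each $u\in(Q_r\cup W_r)\setminus I$ lies in $Z_\beta$ by (\ref{eq:early}), and so in $R$. By (ii), $t(u)=t(v)\in B$, and the induction hypothesis gives $u\in B$. Thus $B$ triggers the fixed clause, and $v\in B$. This proves the claim.

\smallskip\noindent\emph{A closed subset of $B$.}
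By the claim, the set
\[
B'=I\cup\{v\in K\setminus I: t(v)\in B\}
\]
is included in $B$. We show that $B'$ is closed in the original system. Then $B'=K$ by stability, and so $B=K$.

Suppose that $B'$ triggers $r$. All members of $X_r$ have critical edges to each member of $H_r$. Since there is no fork, (iii) shows that $t$ is constant on $X_r\setminus I$. So $B'\cap X_r$ is either $X_r$ or $I\cap X_r$. In both cases $W_r\subseteq B'$, in the second by (\ref{eq:early}). Hence $B$ triggers the fixed clause and contains some $v\in H_r$.

If $v\in I$ or $t(v)=v$, then $v\in B'$. Otherwise $v\notin D$ by (i), so $r$ is definite, and $I$ does not trigger $r$ because $v\notin I$. By (\ref{eq:mono}) there is $u\in(b(r)\cap B')\setminus I$. By (ii), $t(v)=t(u)\in B$, and again $v\in B'$. So $B'$ does not violate $r$. \qed
\end{proof}

\subsection{Finite Graphs without Knots}

\begin{lemma}\label{lem:knot}
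A stable system that fits a finite marked graph without knots has a stable fixing.
\end{lemma}

\begin{proof}
Let $K$ be the set of vertices. There are finitely many distinct clauses on $K$, and equal clauses can be fixed alike. So we may assume that the system is finite. It then suffices to show that any single clause $r$ can be fixed so that the system remains stable.

Let $\mathcal M$ be the family of proper subsets of $K$ that violate no clause other than $r$. By stability, each of them violates $r$. It is enough to find $W\in\mathcal F_r$ that is included in every member of $\mathcal M$, for then every member violates the clause $r$ fixed by $W$.

If $\mathcal M$ is empty, take $W=X_r$. Otherwise consider the sets $M\cap X_r$, where $M$ is a minimal member of $\mathcal M$. They belong to $\mathcal F_r$. If they form a chain, the least of them is the required $W$. So suppose that $M_1,M_2$ are minimal members of $\mathcal M$ such that $M_1\cap X_r$ and $M_2\cap X_r$ are incomparable. Put
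\[
B_1=M_1\setminus M_2,\qquad B_2=M_2\setminus M_1,
\]
and choose $c\in H_r$. Then $c\notin M_1\cup M_2$. We obtain a contradiction by showing that $(c,B_1,B_2)$ is a knot. Both $B_i$ meet $X_r$, which gives (K2). By symmetry it remains to check (K1) for $i=1$ and (K3) for $i=2$.

\smallskip\noindent\emph{(K1).}
Let $x\in B_1$, and let $Y$ be the set of vertices from which $x$ is reachable by a path inside $B_1$. Since $x\in Y$ and $M_1$ is minimal, $M_1\setminus Y$ violates a clause $e\ne r$. Then $M_1$ triggers $e$, so it meets $H_e$, necessarily in some $v\in Y$.

Suppose that $v$ is not marked. Then $H_e=\{v\}$. Each $u\in b(e)\cap(M_1\setminus Y)$ lies in $M_2$, since otherwise $u\in B_1$ and the edge $u\to v$ would put $u$ in $Y$. By (\ref{eq:mono}), $M_2$ triggers $e$. So $v\in M_2$, contrary to $v\in B_1$. Hence $v$ is marked, as required.

\smallskip\noindent\emph{(K3).}
Let $R$ be the set of vertices reachable from $c$ by a $2$-path that avoids $M_1$. We show that $M_1\cup R$ is closed. Then $M_1\cup R=K$, and so $B_2\subseteq R$.

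Since $c\in R$, the clause $r$ is not violated. Let $e\neq r$ be triggered by $M_1\cup R$, and suppose that $H_e\cap M_1=\emptyset$. Then $M_1$ does not trigger $e$, so $b(e)\cap R\ne\emptyset$ by (\ref{eq:mono}). We find $u\in b(e)\cap R$ and $v\in H_e$ such that the edge $u\to v$ is allowed in a $2$-path.
\begin{itemize}
\item If some $u\in b(e)\cap R$ is outside $B_2$, take this $u$ and any $v\in H_e$.
\item If $b(e)$ meets $B_1$, every $v\in H_e$ has a predecessor in $B_1$, so any $u$ and $v$ will do.
\item In the remaining case $b(e)\cap(M_1\cup R)\subseteq M_2$. By (\ref{eq:mono}), $M_2$ triggers $e$, so it contains some $v\in H_e$. Then $v\in B_2$, and any $u$ will do.
\end{itemize}
In each case $v\notin M_1$, and hence $v\in R$. So $e$ is not violated. \qed
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

One direction is Proposition~\ref{pr:incl}. For the other, let $A$ be a conditional answer set, so that $\Gamma=\Gamma(\Pi,A)$ is stable. Restrict the layering to $A$. For each layer $L$ that meets $A$, put $K=A\cap L$. The system $\Gamma_K$ is stable by Lemma~\ref{lem:layers}(a), and it fits the marked subgraph of $L$ induced on $K$. A fork or a knot of this subgraph is also one of $L$. So $\Gamma_K$ has a stable fixing, by Lemma~\ref{lem:fork} or Lemma~\ref{lem:knot}. By both parts of Lemma~\ref{lem:layers}, $\Gamma$ has a stable fixing. By Lemma~\ref{lem:reduct}, some set reduct has $A$ as its unique $A$-model. \qed

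\subsection{Proof of Theorem \ref{th:opt}}

(a) Adding vertices, edges or marks, or declaring edges critical, cannot destroy a knot. So if $G$ has no knot and contains $G(\Pi)$, no layer of $G(\Pi)$ has a knot. Theorem~\ref{th:main} then applies, by Proposition~\ref{pr:atoms}(a).

Conversely, let $(c,B_1,B_2)$ be a knot of $G$. Let $R_i$ be the set of vertices reachable from $c$ by an $i$-path, and put $A=R_1\cup R_2$. Then $c\in A$ and $B_i\subseteq R_i$. Choose $x_i\in B_i$ with a critical edge to $c$ and name it $p(i)$, where the parameter of $p$ ranges over $\{1,2\}$. Regard the other vertices as propositional atoms. Let $\Pi$ consist of the following rules:
\begin{enumerate}
\item $a_1\OR a_2$, for all marked $a_1\in B_1$ and $a_2\in B_2$;
\item $v\leftarrow u$, for each edge $u\to v$ inside $A$ such that $u\notin B_1\cup B_2$ or $u,v$ lie in the same $B_i$;
\item $v\leftarrow u_1,u_2$, for each $v\in A\setminus(B_1\cup B_2)$ and all predecessors $u_1\in B_1$, $u_2\in B_2$ of $v$;
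\item $c\leftarrow card\{X:p(X)\}\ge1$.
\end{enumerate}
Then $G(\Pi)$ is contained in $G$, and $A$ satisfies $\Pi$.

Each $B_j$ satisfies the rules 1--3. A set reduct turns rule 4 into $c\leftarrow x_i$ for one $i$, and then the set $B_j$ with $j\ne i$ is an $A$-model that omits $c$. So $A$ is not an \Splus{} answer set.

Now let $B\subseteq A$ be closed. By the rules 1, it contains all marked vertices of $B_1$ or all those of $B_2$, say those of $B_1$. By (K1) and the rules 2, $B_1\subseteq B$. By rule 4, $c\in B$. Each edge $u\to v$ of a $2$-path from $c$ corresponds to a rule 2, or to a rule 3 whose other body atom is in $B_1$. Hence $R_2\subseteq B$. In particular $B_2\subseteq B$, and the symmetric argument gives $R_1\subseteq B$. So $A$ is a conditional answer set.

\medskip
In (b) and (c), sufficiency is Corollary~\ref{cor}. For necessity, let $A_0\subseteq\dom(C)$ be a consistent set at which tameness, respectively determinacy, fails. In both cases $C$ is true in $A_0$. Let $w$ be a new atom, and put $A=A_0\cup\{w\}$. Our programs consist of the rules
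\[
w\leftarrow C,\qquad\qquad l\leftarrow w\quad(l\in A_0)
\]
and of facts over $A_0$, possibly disjunctive, such that every subset of $A_0$ satisfying the facts is a support of $C$. A closed set then contains $w$ and so equals $A$. Thus $A$ is a conditional answer set.

\smallskip
(b) Let $S\subseteq A_0$ be a support that includes no base, and take its members as facts. Then $S$ is an $A$-model of every set reduct, if there are any. So $A$ is not an \Splus{} answer set.

\smallskip
(c) For every $N\subseteq A_0$ that is not a support, take the disjunction of $A_0\setminus N$ as a fact. A subset of $A_0$ satisfies these facts iff it is included in no such $N$, that is, iff it is a support. Suppose that a set reduct replaces $C$ by the base $W$. Some support $S\subseteq A_0$ does not include $W$, and this $S$ is an $A$-model. So $A$ is not an \Splus{} answer set. If $\dom(C)$ is finite, so is the program. \qed

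\subsection{Proof of Theorem \ref{th:number}}

One direction is Proposition~\ref{pr:incl}. Let $A$ be a conditional answer set, $\Gamma=\Gamma(\Pi,A)$, and $K=A\cap L$ for a layer $L$ that meets $A$. A \emph{selector} $s$ chooses $s(r)\in H_r$ for each clause $r$ of $\Gamma_K$. There are at most $k$ selectors.

Let $\Gamma_K^s$ be $\Gamma_K$ with each $H_r$ replaced by $\{s(r)\}$. Its closed sets are closed in $\Gamma_K$, so it is stable by Lemma~\ref{lem:layers}(a). It fits a graph without marked vertices, so Lemma~\ref{lem:fork} gives a stable fixing of it, say by the sets $W^s_r$. Let $\Delta_K^s$ be the fixing of $\Gamma_K$ by the same sets.

The union of the systems $\Delta_K^s$ over all $s$ is stable. Indeed, let $B$ be closed in it, and take a selector with $s(r)\in B$ whenever $H_r$ meets $B$. Since $B$ is closed in $\Delta^s_K$, it is closed in the stable fixing of $\Gamma_K^s$. So $B=K$.

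For each $K$, list the systems $\Delta^s_K$ in a family indexed by $k$, with repetitions if necessary. For each index, Lemma~\ref{lem:layers}(b) combines the systems with that index into a fixing of $\Gamma$. The union of these $k$ fixings is stable by Lemma~\ref{lem:layers}(a). Lemma~\ref{lem:reduct} now gives $k$ set reducts whose union has $A$ as its unique $A$-model.

For tightness, divide the atoms of a unary predicate $p$ into $m$ blocks of sizes $h_1,\dots,h_m$. Take the disjunction of each block as a fact, and add the rules
\[
c\leftarrow card\{X:p(X)\}\ge m,\qquad\qquad p(t)\leftarrow c\quad\text{for all }t .
\]
The set $A$ of all atoms is a conditional answer set. The bases are the $m$-element sets of $p$-atoms. A set consisting of one atom from each block is an $A$-model of a union of set reducts unless one of the reducts uses that very set as its base. There are $h_1\cdots h_m$ such sets. \qed

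\subsection{Proof of Theorem \ref{th:complexity}}

\emph{Upper bounds.} Since $C$ is fixed and $\dom(C)$ is finite, supports and bases can be read from a fixed table. If $A$ satisfies $\Pi$ but is not a conditional answer set, a proper closed subset certifies this. So conditional checking is in coNP. For \Splus{} we guess a set reduct and make a coNP test, which gives $\Sigma^p_2$. Coincidence means that every $A$ either is not a conditional answer set or is an \Splus{} answer set, which gives $\Pi^p_3$.

Checking is coNP-hard already for disjunctive programs without set atoms \cite{EG95}. Together with Corollary~\ref{cor}(b), this proves the first claim and (a).

\medskip\noindent
\emph{Hardness in (b).} Let determinacy of $C$ fail at $A_0\subseteq\dom(C)$. We claim that some maximal non-support $N\subseteq A_0$ omits at least two elements of $A_0$. Otherwise, let $J$ be the set of those $l\in A_0$ for which $A_0\setminus\{l\}$ is not a support. Then $J$ lies in no maximal non-support, so it is a support and includes a base. But $J$ is included in every support, contrary to the choice of $A_0$.

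Choose distinct $u,v\in A_0\setminus N$. Each of $N\cup\{u\}$ and $N\cup\{v\}$ is a support and includes a base. No base is included in both, since $N$ is not a support.

Consider a formula $\forall\bar z\,\exists\bar x\,\forall\bar y\,\varphi$, where $\varphi$ is in disjunctive normal form and $\bar x$ is nonempty. Deciding its truth is $\Pi^p_3$-complete, and it is $\Sigma^p_2$-complete when $\bar z$ is empty \cite{St76}. For each $x_i$ take a copy $C_i$ of $C$ on new predicate symbols, with the corresponding $A_i,N_i,u_i,v_i$. Represent $x_i$ by $u_i$ and $\neg x_i$ by $v_i$. Represent $y_j,\neg y_j,z_h,\neg z_h$ by new atoms $y_j,y'_j,z_h,z'_h$. Let $U$ consist of the members of all $A_i$ and of all $y_j,y'_j$. With a new atom $w$, let $\Pi$ consist of the following rules, for all $h,i,j$:
\[
\begin{array}{l@{\qquad}l}
z_h\leftarrow not\ z'_h, & z'_h\leftarrow not\ z_h,\\[2pt]
u_i\OR v_i, & y_j\OR y'_j,\\[2pt]
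l\quad(l\in N_i), & l\leftarrow w\quad(l\in U),\\[2pt]
w\leftarrow C_i, & w\leftarrow d\quad(\text{$d$ represents a disjunct of }\varphi).
\end{array}
\]
We identify an assignment with the set of representatives of the literals it makes true. For an assignment $\zeta$ to $\bar z$, put $A^\zeta=U\cup\{w\}\cup\zeta$.

\smallskip
\emph{The conditional answer sets are exactly the sets $A^\zeta$.} The set $A^\zeta$ satisfies $\Pi$. A closed subset of it includes $\zeta$ and $N_1$ and contains $u_1$ or $v_1$. So it contains $w$ and equals $A^\zeta$. Conversely, let $A$ be a conditional answer set. Each of its members occurs in the head of a rule whose body is true in $A$. Hence $A$ contains exactly one of $z_h,z'_h$ for each $h$, and $A\cap\dom(C_1)\subseteq A_1$. The set $A\cap\dom(C_1)$ includes $N_1\cup\{u_1\}$ or $N_1\cup\{v_1\}$, which are supports in $A_1$. So $C_1$ is true in $A$. Thus $w\in A$, and $A$ is some $A^\zeta$.

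\smallskip
\emph{$A^\zeta$ is an \Splus{} answer set iff $\exists\bar x\,\forall\bar y\,\varphi$ holds under $\zeta$.} Let $\xi$ be a witnessing assignment to $\bar x$. Replace $C_i$ by a base inside $N_i\cup\{v_i\}$ if $u_i\in\xi$, and by a base inside $N_i\cup\{u_i\}$ otherwise. An $A^\zeta$-model without $w$ includes each $N_i$ but none of these bases. So it includes $\xi$. It also includes $\zeta$ and some assignment to $\bar y$, and therefore the body of some rule $w\leftarrow d$. This is a contradiction. So every $A^\zeta$-model contains $w$ and equals $A^\zeta$.

Conversely, suppose that there is no witness, and take any set reduct. For each $i$, the base chosen for $C_i$ is not included in both $N_i\cup\{u_i\}$ and $N_i\cup\{v_i\}$. So there is an assignment $\xi$ to $\bar x$ such that $\xi\cup\bigcup_i N_i$ includes none of the chosen bases. Let $\eta$ be an assignment to $\bar y$ which, together with $\zeta$ and $\xi$, falsifies $\varphi$. Then $\zeta\cup\xi\cup\eta\cup\bigcup_iN_i$ is an $A^\zeta$-model without $w$.

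\smallskip
For empty $\bar z$, the last equivalence shows that \Splus{} checking is $\Sigma^p_2$-hard. In general, the semantics coincide on $\Pi$ iff $\forall\bar z\,\exists\bar x\,\forall\bar y\,\varphi$ is true, so deciding coincidence is $\Pi^p_3$-hard. \qed

\end{document}
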